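# A Line-Search-Based Accelerated Proximal Alternating Directions Method That Adapts to Error Bounds in Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

We develop a line-search-based accelerated proximal alternating directions (LSAPAD) method for separable convex problems that have a continuously differentiable objective and a primal-dual solution. The method uses only gradients, projections, and matrix-vector products, and it needs no problem constants. Its iterates converge to a solution with no Lipschitz assumption and no boundedness assumption on the parameters. Every such problem satisfies an error bound on a ball containing the iterates, and we bound the distance to the limit in terms of that error bound. For locally Hölder continuous gradients, we also bound the numbers of gradient evaluations and matrix operations needed to certify a given Karush-Kuhn-Tucker (KKT) residual. Dimension-free lower bounds for deterministic methods show that the total cost has the optimal order in the accuracy under every power-type error bound with exponent below one. Under a general error bound, it is optimal up to a logarithmic factor.

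## 1. Introduction

We study the separable convex problem

$$
\min\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax-y=0,\quad x\in\mathcal X,\quad y\in\mathcal Y. \tag{1}
$$

Here $A\in R^{m\times n}$ is arbitrary, and $\mathcal X\subset R^n$ and $\mathcal Y\subset R^m$ are nonempty closed convex sets. The functions $\theta_1$ and $\theta_2$ are convex and continuously differentiable on open convex sets containing $\mathcal X$ and $\mathcal Y$.

For $w=(x,y,\lambda)\in\mathcal W=\mathcal X\times\mathcal Y\times R^m$, put $\theta(w)=\theta_1(x)+\theta_2(y)$ and

$$
Kw=(-A^T\lambda,\ \lambda,\ Ax-y),\qquad F(w)=\nabla\theta(w)+Kw. \tag{2}
$$

The matrix $K$ is skew-symmetric, with norm $M=(1+\|A\|^2)^{1/2}$. The primal-dual solutions of (1) are the points $w\in\mathcal W$ satisfying

$$
(w'-w)^TF(w)\ge0,\qquad\forall w'\in\mathcal W. \tag{3}
$$

We assume throughout that their set $\mathcal W^*$ is nonempty. With $N_{\mathcal W}$ denoting the normal cone, the KKT operator and the KKT residual are

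$$
T=F+N_{\mathcal W},\qquad e(w)=\operatorname{dist}(0,T(w)). \tag{4}
$$

Our cost estimates use the Hölder condition

$$
\|\nabla\theta(w)-\nabla\theta(w')\|\le H\|w-w'\|^{\nu} \tag{5}
$$

on a bounded set, and we write $q=2/(1+3\nu)$.

Building on Chen and Teboulle [1] and He et al. [2], Zeng, Yang, and Peng [3] introduced the line-search-based partial proximal alternating directions (LSPPAD) method for (1). Their main result [3, Theorem 8] gives convergence of the iterates when the proximal and penalty parameters stay bounded. They use a Lipschitz gradient to control the line search, and they give no rate.

Later work has gone further in several directions.

- Adaptive linearized alternating directions converge for locally Lipschitz gradients [4], and primal-dual line searches are available for merely continuous operators [5]. Convergence of the iterates of accelerated primal-dual methods is studied in [6, 7].
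- Luo [8] gave a universal accelerated method under (5). It takes $\|A\|$ and a strong convexity modulus, possibly zero, as inputs. Its bounds concern objective error and infeasibility, and they contain a logarithm unless the number of iterations is fixed beforehand. Sliding methods for Hölder smooth problems appear in [9, 10].
- Sujanani et al. [11] reach a KKT residual $\varepsilon$ in $O(1/\varepsilon)$ steps without problem constants, for Lipschitz gradients and a compact domain.
- Restarted primal-dual methods converge linearly under linear error bounds [12, 13]. For convex minimization, Jiang et al. [14] adapt to unknown Hölder smoothness and unknown Hölder growth together.

The closest of these to the present paper are [8, 11, 14].

We strengthen the convergence theorem of [3] by modifying the method. The new method converges under the standing assumptions alone. Suppose further that (5) holds with $\nu\in(0,1]$ on a certain ball, and that on this ball $e(w)\le s$ implies $\operatorname{dist}(w,\mathcal W^*)\le\omega(s)$. Here $\omega$ is an error-bound modulus as defined in Section 4, and every problem has one with $\omega(0+)=0$. The method halves its target residual at each iteration. The iteration with target $\varepsilon$ returns a point with residual at most $\varepsilon$, within $21\,\omega(\varepsilon)$ of the limit, at a cost of order

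$$
\frac{M\omega(\varepsilon)}{\varepsilon}+\left(\frac{H\omega(\varepsilon)^\nu}{\varepsilon}\right)^{q}. \tag{6}
$$

The number of gradient evaluations is of the order of the second term plus a logarithm. None of $M,H,\nu,\omega$ is supplied. We also prove that both terms are necessary in the worst case over all dimensions.

To our knowledge, no earlier method for (1) attains the optimal KKT complexity for unknown Hölder smoothness and an unknown Hölder error bound. Even with no error bound assumed, the result extends the convex-case KKT guarantee of [11], for problems of the form (1), to Hölder gradients and unbounded domains. For Lipschitz gradients it needs only $O(\varepsilon^{-1/2})$ gradient evaluations.

All norms are Euclidean, and $P_{\mathcal W}$ is the projection onto $\mathcal W$. A *gradient evaluation* is an evaluation of $\nabla\theta$. A *matrix operation* is a product with $A$ or $A^T$, or a projection onto $\mathcal X$ or $\mathcal Y$.

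We use the following standard facts [15]. The operator $T$ is maximal monotone, so its graph is closed and $\mathcal W^*=T^{-1}(0)$ is closed and convex. The resolvent $J_t=(I+tT)^{-1}$ is nonexpansive, the quantity $\|w-J_t(w)\|$ is nondecreasing in $t$, and

$$
\|J_t(w)-w^\circ\|^2+\|w-J_t(w)\|^2\le\|w-w^\circ\|^2,\qquad\forall w^\circ\in T^{-1}(0). \tag{7}
$$

These resolvent properties hold for every maximal monotone operator.

Section 2 describes the method, and Section 3 proves its descent property. Section 4 contains the main theorem. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Method Description

The method calls two procedures. The first makes alternating directions sweeps while the gradient is frozen at a vector $p$.

**Procedure $\mathrm{ADM}(z,a,p)$.** The input is $z\in\mathcal W$, $a>0$, and $p=(p_x,p_y,p_\lambda)$. Begin with $\ell=1$.

Put $\beta=2a/(\ell+1)$ and $v_0=z$. For $j=1,\dots,\ell$, write
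$$b_j=\frac{(j-1)v_{j-1}+z}{j}=(x,y,\lambda),$$
and compute $\widehat b_j=(\widehat x,\widehat y,\widehat\lambda)$ by

$$
\begin{aligned}
\widehat x&=P_{\mathcal X}\big\{x-\beta\big[p_x-A^T\big(\lambda-\beta(Ax-y+p_\lambda)\big)\big]\big\},\\
\widehat y&=P_{\mathcal Y}\big\{y-\beta\big[p_y+\lambda-\beta(A\widehat x-y+p_\lambda)\big]\big\},\\
\widehat\lambda&=\lambda-\beta(A\widehat x-\widehat y+p_\lambda).
\end{aligned} \tag{8}
$$

Then set

$$
v_j=P_{\mathcal W}\big[b_j-\beta(p+K\widehat b_j)\big],\qquad
\xi_j=\beta\big(A^T[A(x-\widehat x)-(y-\widehat y)],\ y-\widehat y,\ 0\big). \tag{9}
$$

If the test

$$
\beta\|\xi_j\|\le\tfrac12\|b_j-\widehat b_j\| \tag{10}
$$

fails for some $j$, double $\ell$ and start again. Otherwise return $(\widehat z,z_+)$, where
$$\widehat z=\frac{2}{\ell(\ell+1)}\sum_{j=1}^{\ell}j\,\widehat b_j,\qquad z_+=v_\ell .$$

The second procedure approximates $J_t(c)$.

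**Procedure $\mathrm{PROX}(c,t,z_0,\rho)$.** The input is $c,z_0\in\mathcal W$ and $t,\rho>0$. Put
$$\Theta(w)=\theta(w)+\frac{1}{2t}\|w-c\|^2,\qquad S=10^4t .$$
Begin with $z=\overline w=z_0$, $\sigma=0$, and $N=1$. While $\sigma<1$, make the trial

$$
\begin{gathered}
\sigma_+=\sigma+\frac1N,\qquad a=S(\sigma_+^2-\sigma^2),\qquad\tau=\frac{a}{S\sigma_+^2},\qquad \widetilde w=(1-\tau)\overline w+\tau z,\\
(\widehat z,z_+)=\mathrm{ADM}\big(z,a,\nabla\Theta(\widetilde w)\big),\qquad\overline w_+=(1-\tau)\overline w+\tau\widehat z .
\end{gathered} \tag{11}
$$

If

$$
S\sigma_+^2(\overline w_+-\widetilde w)^T\big[\nabla\Theta(\overline w_+)-\nabla\Theta(\widetilde w)\big]\le\frac{\|\widehat z-z\|^2}{16}+\frac{\rho^2}{2N}, \tag{12}
$$

accept the trial and replace $(\sigma,z,\overline w)$ by $(\sigma_+,z_+,\overline w_+)$. Otherwise discard the trial and double $N$. Return $\overline w$ when $\sigma=1$. Since $\sigma$ is always a multiple of $1/N$, every trial has $\sigma_+\le1$.

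**Line-Search-Based Accelerated Proximal Alternating Directions (LSAPAD) Method.** Choose $w^0\in\mathcal W$ and $\varepsilon_0>0$, and let $\varepsilon_k=2^{-k}\varepsilon_0$. Iteration $k$ has three steps.

(s1) For $t=1,2,4,\dots$, put $\rho=t\varepsilon_k/2$ and $z_0=\mathrm{PROX}(w^k,t,w^k,\rho)$, until

$$
\|z_0-w^k\|\le\rho. \tag{13}
$$

Call the accepted values $t_k$ and $\rho_k$.

(s2) Put $c_0=w^k$, $s_i=2^{-i}t_k$, and $r_i=2^{-i}\rho_k/[40(i+1)^2]$. For $i=0,1,\dots$, compute

$$
\widehat w=P_{\mathcal W}[c_i-s_iF(z_i)],\qquad d=F(\widehat w)-F(z_i)+\frac{c_i-\widehat w}{s_i}. \tag{14}
$$

If

$$
\|t_kd+\widehat w-w^k\|\le\rho_k/10, \tag{15}
$$

set $\widehat w^k=\widehat w$ and $d^k=d$, and go to (s3). Otherwise continue with

$$
c_{i+1}=\tfrac12(c_i+z_i),\qquad z_{i+1}=\mathrm{PROX}(c_{i+1},s_{i+1},z_i,r_i). \tag{16}
$$

(s3) Make the correction

$$
w^{k+1}=P_{\mathcal W}(w^k-t_kd^k). \tag{17}
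$$

*Remark 1.* (1) As in [3], a line search produces a predictor, and a correction is made in a fixed Euclidean metric. Unlike [3], the predictor uses many sweeps, and the step length in $y$ is not the reciprocal of the penalty. Our results concern this modified method.

(2) The building blocks come from earlier work. The weights in ADM follow the sliding technique of Lan and Ouyang [16, 17]. PROX combines accelerated mirror-prox [18] with Nesterov's universal line search [19]. Step (s2) uses the recursive regularization of [20–22], with radii chosen to work for all $\nu>0$ at once. Step (s3) is the hybrid extragradient correction of Solodov and Svaiter [23]. The analysis of proximal steps under error bounds is classical; see Luque [24].

For the rest of the paper, $w^*$ is the point of $\mathcal W^*$ nearest to $w^0$, and

$$
R=\|w^0-w^*\|+\varepsilon_0,\qquad\Omega=\{w\in\mathcal W:\|w-w^*\|\le30R\},\qquad\delta_k=\operatorname{dist}(w^k,\mathcal W^*). \tag{18}
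$$

## 3. Descent of the Merit Function $(1/2)\|w-w^*\|^2$

We analyze the two procedures first, and then one iteration of the method. The constants in $O(\cdot)$ are absolute in this section.

**Lemma 2.** *Procedure ADM stops after $O(1+aM)$ matrix operations. Its outputs lie in $\mathcal W$, and for all $w\in\mathcal W$,*

$$
a(\widehat z-w)^T(p+Kw)\le\tfrac12\|z-w\|^2-\tfrac12\|z_+-w\|^2-\tfrac18\|\widehat z-z\|^2. \tag{19}
$$

*Proof.* By (9),
$$\|\xi_j\|\le\beta(\|A\|^2M^2+1)^{1/2}\|b_j-\widehat b_j\|\le\beta M^2\|b_j-\widehat b_j\|.$$
Thus (10) holds once $\ell+1\ge3aM$, and the total number of sweeps is at most $2+12aM$. The outputs are convex combinations of points of $\mathcal W$.

Put $G_j=p+K\widehat b_j$. Formula (8) can be written as $\widehat b_j=P_{\mathcal W}[b_j-\beta(G_j+\xi_j)]$. The projection inequalities for $v_j$ and $\widehat b_j$ give

$$
\begin{aligned}
2\beta(v_j-w)^TG_j&\le\|b_j-w\|^2-\|v_j-w\|^2-\|v_j-b_j\|^2,\\
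2\beta(\widehat b_j-v_j)^T(G_j+\xi_j)&\le\|b_j-v_j\|^2-\|\widehat b_j-v_j\|^2-\|\widehat b_j-b_j\|^2 .
\end{aligned}
$$

Add them and use $-2\beta(\widehat b_j-v_j)^T\xi_j\le\|\widehat b_j-v_j\|^2+\beta^2\|\xi_j\|^2$. By (10) and the skew-symmetry of $K$,

$$
\beta(\widehat b_j-w)^T(p+Kw)\le\tfrac12\|b_j-w\|^2-\tfrac12\|v_j-w\|^2-\tfrac14\|b_j-\widehat b_j\|^2. \tag{20}
$$

The definition of $b_j$ gives
$$j\|b_j-w\|^2=(j-1)\|v_{j-1}-w\|^2+\|z-w\|^2-\frac{j-1}{j}\|v_{j-1}-z\|^2 .$$
Multiply (20) by $j/\ell$ and sum over $j$. This yields (19) with its last term replaced by $-V$, where
$$V=\frac1\ell\sum_{j=1}^{\ell}\left[\frac j4\|b_j-\widehat b_j\|^2+\frac{j-1}{2j}\|v_{j-1}-z\|^2\right].$$
Finally, convexity of the squared norm gives
$$\|\widehat z-z\|^2\le\frac{4}{\ell(\ell+1)}\sum_{j=1}^{\ell}\left[j\|b_j-\widehat b_j\|^2+\frac{(j-1)^2}{j}\|v_{j-1}-z\|^2\right]\le8V.\qquad\square$$

**Lemma 3.** *Let $u=J_t(c)$ and $\overline r=\|z_0-u\|+\rho$. Procedure PROX stops, and its output satisfies*

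$$
\|\overline w-u\|\le\overline r/100. \tag{21}
$$

*Suppose that (5) holds with $\nu\in[0,1]$ on $\{w\in\mathcal W:\|w-u\|\le8\overline r\}$, and put $\Gamma=(Ht\rho^{\nu-1})^q$. Then PROX uses $O(1+\Gamma)$ gradient evaluations and $O(1+\Gamma+Mt)$ matrix operations.*

*Proof.* By continuity, (5) always holds on this compact set with $\nu=0$ and some $H$. We may therefore assume (5) throughout.

Define
$$Q(w)=\Theta(w)-\Theta(u)+(w-u)^TKu .$$
Since $u=J_t(c)$, we have $(w-u)^T[\nabla\Theta(u)+Ku]\ge0$ on $\mathcal W$. Strong convexity of $\Theta$ then gives

$$
Q(w)\ge\frac{1}{2t}\|w-u\|^2,\qquad\forall w\in\mathcal W. \tag{22}
$$

Consider a trial. Let $\Delta=\|\widehat z-z\|$ and $E=S\sigma^2Q(\overline w)+\frac12\|z-u\|^2$, and let $\widetilde Q$ be the linearization of $Q$ at $\widetilde w$. We have $\widetilde Q\le Q$ and $Q(u)=0$, so
$$\widetilde Q(\widehat z)\le(\widehat z-u)^T[\nabla\Theta(\widetilde w)+Ku].$$
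Also $S\sigma_+^2\widetilde Q(\overline w_+)=S\sigma^2\widetilde Q(\overline w)+a\widetilde Q(\widehat z)$. By Lemma 2, every trial therefore satisfies

$$
S\sigma_+^2\widetilde Q(\overline w_+)+\tfrac12\|z_+-u\|^2+\tfrac18\Delta^2\le E. \tag{23}
$$

By convexity, $S\sigma_+^2[Q(\overline w_+)-\widetilde Q(\overline w_+)]$ is at most the left side of (12). Hence the value $E_+$ after an accepted trial satisfies

$$
E_++\frac{\Delta^2}{16}\le E+\frac{\rho^2}{2N}. \tag{24}
$$

By induction, $2E\le\|z_0-u\|^2+\sigma\rho^2\le\overline r^{\,2}$. At $\sigma=1$, this and (22) give (21). The same bound shows that every trial has

$$
E+\frac{\rho^2}{2N}\le\frac{\overline r^{\,2}}{2}. \tag{25}
$$

Thus $\|z-u\|\le\overline r$, and accepted trials have $\Delta\le3\overline r$. Taking convex combinations, we see that $\overline w$ and $\widetilde w$ always lie within $4\overline r$ of $u$.

We now show that a trial is accepted whenever
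$$N\ge N_0=\max\big\{(128S/t)^{1/2},\ (128HS\rho^{\nu-1})^q\big\}.$$
Put $h(s)=Hs^\nu+s/t$ and $\eta=\|\overline w_+-\widetilde w\|=\tau\Delta$. Since $\tau\le2/(N\sigma_+)$ and $\sigma_+\le1$,

$$
\begin{aligned}
S\sigma_+^2h(\eta)\eta&\le\frac{4HS\Delta^{1+\nu}}{N^{1+\nu}}+\frac{4S\Delta^2}{tN^2}\\
&\le\frac1{32}\Delta^{1+\nu}\left(\frac{\rho^2}{N}\right)^{(1-\nu)/2}+\frac{\Delta^2}{32}\le\frac{\Delta^2}{16}+\frac{\rho^2}{2N}.
\end{aligned} \tag{26}
$$

Suppose that $\eta>4\overline r$. Convexity and the optimality of $u$ give
$$\widetilde Q(\overline w_+)\ge(\overline w_+-\widetilde w)^T[\nabla\Theta(\widetilde w)-\nabla\Theta(u)]\ge-h(\eta)\eta,$$
where the last step uses $\|\widetilde w-u\|\le4\overline r<\eta$. Now (23), (25), and (26) imply $\Delta^2\le8\overline r^{\,2}$. This contradicts $\Delta\ge\eta>4\overline r$.

Hence $\eta\le4\overline r$, and $\overline w_+$ lies within $8\overline r$ of $u$. Condition (5) applies to $\overline w_+$ and $\widetilde w$, and (26) proves (12).

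It follows that $N<2N_0$ throughout. There are at most $2N_0$ accepted trials and $\log_2(2N_0)$ rejected ones, and each uses two gradient evaluations. The accepted values of $a$ sum to $S$. Each value of $N$ is rejected at most once, and $a\le2S/N$, so the rejected values of $a$ sum to at most $4S$. Lemma 2 gives the bound on matrix operations. $\square$

**Lemma 4.** *Steps (s1) and (s2) stop after finitely many operations. Moreover, $d^k\in T(\widehat w^k)$ and*

$$
\|d^k\|\le\varepsilon_k,\qquad\rho_k\le\max\left\{\frac{\varepsilon_k}{2},\frac{5\delta_k}{2}\right\},\qquad\|\widehat w^k-w^k\|\le\frac65\rho_k. \tag{27}
$$

*If $t_k>1$, then also $\|\widehat w^k-w^k\|\ge\rho_k/3$.*

*Proof.* Let $D(t)=\|w^k-J_t(w^k)\|$. This function is nondecreasing, and $D(t)\le\delta_k$ by (7). In (s1), Lemma 3 gives
$$\|z_0-J_t(w^k)\|\le\frac{D(t)+\rho}{100}.$$
If (13) fails, then $D(t)>99\rho/101$. Every trial with $t\ge2$ follows a failure at $t/2$, so its value of $\rho$ satisfies

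$$
\delta_k\ge D(t)\ge D(t/2)>0.49\,\rho. \tag{28}
$$

Thus (s1) stops, and the bound on $\rho_k$ holds. At acceptance,

$$
D(t_k)\le\frac{101}{99}\rho_k,\qquad\|z_0-J_{t_k}(w^k)\|\le\frac{2\rho_k}{99}\le r_0. \tag{29}
$$

For (s2), let $T_i(w)=T(w)+(w-c_i)/s_i$, whose unique zero is $u_i=J_{s_i}(c_i)$. By (16),

$$
\frac{w-c_i}{s_i}=\frac{w-w^k}{t_k}+\sum_{j<i}\frac{w-z_j}{s_j}. \tag{30}
$$

In particular, $u_{i+1}=(I+s_iT_i)^{-1}(z_i)$.

We claim that $\|z_i-u_i\|\le r_i$ at every level reached. The case $i=0$ is (29). If the claim holds at level $i$, then (7) applied to $T_i$ gives
$$\|u_{i+1}-u_i\|\le r_i,\qquad\|z_i-u_{i+1}\|\le r_i .$$
Lemma 3 now yields $\|z_{i+1}-u_{i+1}\|\le r_i/50\le r_{i+1}$, which proves the claim. Since $r_{i+1}\le r_i/2$, we also obtain

$$
\|u_i-u_0\|\le2r_0,\qquad\|u_i-z_j\|\le2r_j\quad(j<i). \tag{31}
$$

Because $u_i=P_{\mathcal W}[c_i-s_iF(u_i)]$, the point in (14) satisfies

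$$
\|\widehat w-u_i\|\le s_i\|F(z_i)-F(u_i)\|. \tag{32}
$$

By (14) and (30),
$$t_kd+\widehat w-w^k=t_k[F(\widehat w)-F(z_i)]-\sum_{j<i}2^j(\widehat w-z_j).$$
Using (31), (32), and $\sum_j2^{j+1}r_j=\pi^2\rho_k/120<0.09\rho_k$, we get

$$
\|t_kd+\widehat w-w^k\|\le t_k\|F(\widehat w)-F(z_i)\|+t_k\|F(z_i)-F(u_i)\|+0.09\rho_k. \tag{33}
$$

Let $\mathcal B=\{w\in\mathcal W:\|w-u_0\|\le\rho_k\}$. By uniform continuity, all large $i$ satisfy

$$
\|F(w)-F(w')\|\le\frac{\varepsilon_k}{400}\quad\text{whenever } w,w'\in\mathcal B,\ \|w-w'\|\le2^{-i}\rho_k. \tag{34}
$$

At such a level, (34) applies to $z_i$ and $u_i$. Then (32) gives $\|\widehat w-u_i\|\le2^{-i}\rho_k/200$, so (34) also applies to $\widehat w$ and $z_i$. Since $t_k\varepsilon_k=2\rho_k$, inequality (33) implies (15). Hence (s2) stops no later than the first level satisfying (34).

The inclusion $d^k\in T(\widehat w^k)$ follows from the projection in (14). It means that $\widehat w^k=J_{t_k}(\widehat w^k+t_kd^k)$, so (15) gives
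$$\|\widehat w^k-J_{t_k}(w^k)\|\le\rho_k/10 .$$
Together with (29) and (28), this proves the upper and lower bounds on $\|\widehat w^k-w^k\|$. Finally, (15) gives $t_k\|d^k\|\le1.3\rho_k\le t_k\varepsilon_k$. $\square$

**Theorem 5.** *For every $k$, one has $\|w^{k+1}-\widehat w^k\|\le\rho_k/10$ and*

$$
\|w^{k+1}-w^\circ\|^2\le\|w^k-w^\circ\|^2-\frac{\rho_k^2}{10}+\frac{\varepsilon_k^2}{4},\qquad\forall w^\circ\in\mathcal W^*. \tag{35}
$$

*Consequently, $\|w^k-w^*\|\le R$, $\rho_k\le5R/2$, and $\widehat w^k\in\Omega$.*

*Proof.* The first assertion follows from (15), (17), and $\widehat w^k\in\mathcal W$.

Monotonicity of $T$ gives $(\widehat w^k-w^\circ)^Td^k\ge0$. Therefore

$$
\begin{aligned}
\|w^{k+1}-w^\circ\|^2&\le\|w^k-w^\circ\|^2-2t_k(w^k-\widehat w^k)^Td^k+t_k^2\|d^k\|^2\\
&=\|w^k-w^\circ\|^2-\|w^k-\widehat w^k\|^2+\|t_kd^k+\widehat w^k-w^k\|^2 .
\end{aligned}
$$

If $t_k>1$, the last two terms sum to at most $-\rho_k^2/9+\rho_k^2/100\le-\rho_k^2/10$. If $t_k=1$, they sum to at most $\rho_k^2/100$, and $\rho_k=\varepsilon_k/2$. In both cases (35) follows.

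The remaining assertions follow from $\sum_k\varepsilon_k^2/4\le\varepsilon_0^2$ and (27). $\square$

## 4. Convergence Analysis

We call $\omega:(0,\varepsilon_0]\to(0,\infty)$ an *error-bound modulus* if $\omega$ is nondecreasing, $\omega(s)/s$ is nonincreasing, $\omega(\varepsilon_0)\ge R$, and

$$
\operatorname{dist}(w,\mathcal W^*)\le\omega(s)\quad\text{whenever } w\in\Omega,\ s\in(0,\varepsilon_0],\ e(w)\le s. \tag{36}
$$

Such a function satisfies $\omega(s)\ge s$ and $\omega(s)\le2\omega(s/2)$. A Hölder error bound on $\Omega$ with exponent $\alpha\in(0,1]$ gives the modulus $\omega(s)=\kappa s^\alpha$, with $\kappa$ enlarged if necessary so that $\kappa\varepsilon_0^\alpha\ge R$. The next lemma shows that the existence of a modulus is not an additional assumption.

**Lemma 6.** *The constant $30R$ is an error-bound modulus. There is also an error-bound modulus with $\omega(0+)=0$.*

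*Proof.* The first assertion is immediate from (18). For the second, let
$$\omega_0(s)=\sup\{\operatorname{dist}(w,\mathcal W^*):w\in\Omega,\ e(w)\le s\}.$$
This function is bounded. It tends to zero with $s$, because $\Omega$ is compact and $T$ has a closed graph. Hence
$$\omega(s)=\max\left\{\frac{Rs}{\varepsilon_0},\ \sup_{0<s'\le\varepsilon_0}\min\left\{1,\frac{s}{s'}\right\}\omega_0(s')\right\}$$
has all the required properties. $\square$

**Lemma 7.** *Suppose that (5) holds on $\Omega$ with $\nu\in(0,1]$, and put $Z_k=H\rho_k^\nu/\varepsilon_k$. Then iteration $k$ uses $O(Z_k^q+\ln(2Mt_k))$ gradient evaluations and $O(Z_k^q+Mt_k)$ matrix operations. The constants depend only on $\nu$.*

*Proof.* We first check that the sets used in Lemmas 3 and 4 lie in $\Omega$. In (s1), Theorem 5 and (7) show that $\|J_t(w^k)-w^*\|\le R$ and $\overline r\le7R/2$. The ball of Lemma 3 therefore lies within $29R$ of $w^*$. In (s2), we have $\|u_i-w^*\|\le R+\rho_k/20$ and $\overline r\le\rho_k/20$, so the same conclusion holds. Also $\mathcal B\subset\Omega$.

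Step (s1) makes $1+\log_2t_k$ calls to PROX. The call with $t=2^{-j}t_k$ has
$$Ht\rho^{\nu-1}=2\cdot2^{-j\nu}Z_k .$$
The call (16) has
$$Hs_{i+1}r_i^{\nu-1}\le40(i+1)^2\,2^{-i\nu}Z_k .$$
Since $\nu>0$, the $q$th powers of all these quantities sum to $O(Z_k^q)$. The second arguments of all calls to PROX sum to at most $3t_k$.

It remains to count the levels in (s2). On $\Omega$,
$$\|F(w)-F(w')\|\le M\|w-w'\|+H\|w-w'\|^\nu .$$
Thus (34) holds once $2^i\ge400Mt_k$ and $2^{i\nu}\ge800Z_k$. The number of levels is therefore $O(\ln(2Mt_k)+\ln(1+Z_k))$, and each level has cost $O(1)$ apart from PROX. Since $q\ge1/2$, we have $\ln(1+Z_k)\le1+Z_k^q$. Summing the bounds of Lemma 3 proves the claim. $\square$

**Theorem 8.** *Let $\theta_1,\theta_2$ be convex and continuously differentiable, and let $\mathcal W^*\ne\emptyset$. For every $w^0\in\mathcal W$ and $\varepsilon_0>0$, the LSAPAD method has the following properties.*

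*(a) Every iteration is finite, and $e(\widehat w^k)\le\|d^k\|\le\varepsilon_k$. The sequences $\{w^k\}$ and $\{\widehat w^k\}$ converge to the same point $w^\infty\in\mathcal W^*$.*

*(b) For every error-bound modulus $\omega$ and every $k$,*

$$
\|w^k-w^\infty\|\le9\,\omega(\varepsilon_k),\qquad\|\widehat w^k-w^\infty\|\le21\,\omega(\varepsilon_k). \tag{37}
$$

*(c) Suppose also that (5) holds on $\Omega$ with $\nu\in(0,1]$. For any error-bound modulus $\omega$, put*

$$
\Phi(s)=\frac{M\omega(s)}{s},\qquad\Psi(s)=\left(\frac{H\omega(s)^\nu}{s}\right)^q. \tag{38}
$$

*Then iteration $k$ uses at most $C_\nu[\Psi(\varepsilon_k)+\ln(2\Phi(\varepsilon_k))]$ gradient evaluations and at most $C_\nu[\Psi(\varepsilon_k)+\Phi(\varepsilon_k)]$ matrix operations, where $C_\nu$ depends only on $\nu$.*

*Proof.* (a) Finiteness and the residual bound are in Lemma 4. Summing (35) gives $\sum_k\rho_k^2<\infty$, so $\widehat w^k-w^k\to0$ by (27).

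The bounded sequence $\{w^k\}$ has a cluster point $w^\infty$. Since $d^k\in T(\widehat w^k)$ and $d^k\to0$, the closedness of the graph gives $w^\infty\in\mathcal W^*$. By (35),

$$
\|w^j-w^\circ\|^2\le\|w^k-w^\circ\|^2+\varepsilon_k^2,\qquad\forall j\ge k,\ \forall w^\circ\in\mathcal W^*. \tag{39}
$$

Take $w^\circ=w^\infty$ and let $k$ run through a subsequence along which $w^k\to w^\infty$. It follows that both full sequences converge to $w^\infty$.

(b) We prove by induction that

$$
\delta_k\le4\,\omega(\varepsilon_k),\qquad\rho_k\le10\,\omega(\varepsilon_k). \tag{40}
$$

The second inequality follows from the first by (27). The first holds for $k=0$, since $\delta_0\le R\le\omega(\varepsilon_0)$. If (40) holds for $k$, then Theorem 5 and (36) give
$$\delta_{k+1}\le\operatorname{dist}(\widehat w^k,\mathcal W^*)+\frac{\rho_k}{10}\le2\,\omega(\varepsilon_k)\le4\,\omega(\varepsilon_{k+1}).$$

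Now apply (39) with $w^\circ$ the solution nearest to $w^k$, and let $j\to\infty$. We obtain
$$\|w^k-w^\infty\|\le2\delta_k+\varepsilon_k\le9\,\omega(\varepsilon_k).$$
Adding $\|\widehat w^k-w^k\|\le12\,\omega(\varepsilon_k)$ proves (37).

(c) By (40), $\rho_k\le10\,\omega(\varepsilon_k)$ and $t_k\le20\,\omega(\varepsilon_k)/\varepsilon_k$. Insert these bounds in Lemma 7. $\square$

**Corollary 9.** *Assume the hypotheses of Theorem 8(c), and let $0<\varepsilon\le\varepsilon_0$. Let $N_g$ and $N_A$ be the total numbers of gradient evaluations and matrix operations through the first iteration with $\varepsilon_k\le\varepsilon$. Put $\Lambda=\ln(2\varepsilon_0/\varepsilon)$.*

*(i) For every error-bound modulus, $N_g+N_A=O\big([\Phi(\varepsilon)+\Psi(\varepsilon)]\Lambda\big)$.*

*(ii) If $\kappa s^\alpha$ is an error-bound modulus with $0\le\alpha<1$, then*

$$
\begin{aligned}
N_g&=O\big((H\kappa^\nu\varepsilon^{\alpha\nu-1})^q+\Lambda\ln(2M\kappa\varepsilon^{\alpha-1})\big),\\
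N_A&=O\big((H\kappa^\nu\varepsilon^{\alpha\nu-1})^q+M\kappa\varepsilon^{\alpha-1}\big).
\end{aligned} \tag{41}
$$

*The choice $\alpha=0$, $\kappa=30R$ is always valid.*

*(iii) If $\kappa s$ is an error-bound modulus and $\nu=1$, then*

$$
N_g=O\big([\sqrt{H\kappa}+\ln(2M\kappa)]\Lambda\big),\qquad N_A=O\big([\sqrt{H\kappa}+M\kappa]\Lambda\big). \tag{42}
$$

*(iv) On each fixed problem, $N_g=o(\varepsilon^{-q})$ and $N_A=o(\varepsilon^{-q}+\varepsilon^{-1})$ as $\varepsilon\to0$.*

*The constants in (i)–(iii) depend only on $\nu$ and $\alpha$.*

*Proof.* There are $O(\Lambda)$ iterations, and all have $\varepsilon_k>\varepsilon/2$. The functions $\Phi$ and $\Psi$ are nonincreasing, with $\Phi(\varepsilon/2)\le2\Phi(\varepsilon)$ and $\Psi(\varepsilon/2)\le4\Psi(\varepsilon)$. This proves (i).

In (ii), both $\Phi(\varepsilon_k)$ and $\Psi(\varepsilon_k)$ grow geometrically, so their sums are of the order of their last terms. In (iii), both are constant.

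For (iv), use a modulus with $\omega(0+)=0$. Then $\Phi(\varepsilon_k)=o(2^k)$ and $\Psi(\varepsilon_k)=o(2^{qk})$, and the same holds for their partial sums. The logarithmic terms sum to $O(\Lambda^2)$. $\square$

For $0<\alpha<1$, (37) and (41) show that the iterates come within $\delta$ of their limit at a total cost of
$$O\big(\delta^{-(1-\alpha)/\alpha}+\delta^{-q(1-\alpha\nu)/\alpha}\big)\qquad(\delta\to0).$$

Part (iii) covers convex quadratic objectives with polyhedral $\mathcal X$ and $\mathcal Y$. In that case the graph of $T$ is a finite union of polyhedra. Robinson's theorem [25] then gives $\operatorname{dist}(w,\mathcal W^*)\le\kappa'e(w)$ whenever $e(w)$ is sufficiently small. Since $\Omega$ is bounded, $\kappa s$ is an error-bound modulus for some $\kappa$.

## 5. Lower Bounds on the Cost

We now show that both terms in (38) are necessary, whatever the shape of $\omega$. We use two published lower bounds for deterministic methods. In both, $N\ge1$ and $L,H,r>0$ are arbitrary, and the dimension may depend on $N$.

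(L1) (Nemirovsky [26].) There is an absolute constant $c_1>0$ with the following property. Consider a method that knows $b$ and makes at most $N$ products with $B$ or $B^T$. There exist $B$ and $u^\circ$, with $\|B\|\le L$, $\|u^\circ\|\le r$, and $b=Bu^\circ$, for which its output $u$ satisfies $\|Bu-b\|>c_1Lr/N$.

(L2) (Guzmán and Nemirovski [27].) For $\nu\in(0,1]$ there is $c_2>0$ with the following property. Consider a method that makes at most $N$ evaluations of $(\psi,\nabla\psi)$ and returns $x$ with $\|x\|\le r$. There is a convex $\psi$, whose gradient is Hölder continuous with exponent $\nu$ and constant $H$, for which
$$\psi(x)-\min_{\|x'\|\le r}\psi(x')>c_2Hr^{1+\nu}N^{-1/q}.$$

**Theorem 10.** *Let $\omega:(0,\varepsilon_0]\to(0,\infty)$ be nondecreasing, with $\omega(s)/s$ nonincreasing and $\omega(\varepsilon_0)\ge65\varepsilon_0$. Let $\nu\in(0,1]$, $L,H>0$, and $0<\varepsilon\le\varepsilon_0$. There is $c>0$, depending only on $\nu$, such that the following hold for every deterministic method.*

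*(i) Suppose the method accesses $A$ through at most $N$ products with $A$ or $A^T$, where $1\le N\le cL\omega(\varepsilon)/\varepsilon$. Then its output has $e(w)>\varepsilon$ on some problem (1) with $\|A\|\le L+2$ and a $1$-Lipschitz gradient.*

*(ii) Suppose the method accesses $\theta$ through at most $N$ evaluations of $(\theta,\nabla\theta)$, where $1\le N\le c(H\omega(\varepsilon)^\nu/\varepsilon)^q$. Then its output has $e(w)>\varepsilon$ on some problem (1) with $A=0$ that satisfies (5) on $\mathcal W$.*

*In both cases the problem comes with a starting point for which $\omega$ is an error-bound modulus, and (36) holds on all of $\mathcal W$.*

*Proof.* Put $r=\omega(\varepsilon)/65$ and $\mu=\varepsilon/r$. Then $\mu\le1$, and the assumptions on $\omega$ give

$$
\omega(s)\ge\frac{65s}{\mu}\quad(s\le\varepsilon),\qquad\omega(s)\ge65\max\{r,s\}\quad(\varepsilon\le s\le\varepsilon_0). \tag{43}
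$$

Both constructions below have $\operatorname{dist}(w^0,\mathcal W^*)\le r$. Hence $R\le r+\varepsilon_0\le\omega(\varepsilon_0)$, as required of a modulus.

(i) Given $B$ and $b=Bu^\circ$ as in (L1), let
$$C=\begin{pmatrix}\mu I&-B^T\\B&\mu I\end{pmatrix},\qquad b'=\begin{pmatrix}0\\b\end{pmatrix},\qquad u^*=C^{-1}b' .$$
Since $u^TCu=\mu\|u\|^2$, we have $\|C^{-1}\|\le1/\mu$. With $u'=(u^\circ,0)$, we also have $C(u^*-u')=-\mu u'$. Multiplying by $(u^*-u')^T$ gives $(u^*-u')^Tu^*=0$, so $\|u^*\|\le r$.

Define a problem (1) in the variable $x=(u,v,\zeta)$ by

$$
\begin{gathered}
\mathcal X=\{\|u\|\le2r,\ \|v\|\le\zeta\},\qquad\mathcal Y=\{b'\},\\
Ax=Cu+v,\qquad\theta_1(x)=r\zeta+\tfrac12\zeta^2,\qquad\theta_2=0,
\end{gathered} \tag{44}
$$

and start from $w^0=(0,b',0)$. Then $\|A\|\le L+2$, and $w^\circ=((u^*,0,0),b',0)$ is a solution with $Kw^\circ=0$.

Let $w\in\mathcal W$ and $\|F(w)+n\|\le s$ for some $n\in N_{\mathcal W}(w)$. Put $\Delta=\|w-w^\circ\|$. The normal cones of the ball and of the cone in (44) give
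$$(u-u^*)^Tn_u\ge r\|n_u\|,\qquad\|n_v\|\le-n_\zeta .$$
Multiplying $F(w)+n$ by $(w-w^\circ)^T$ yields

$$
r\zeta+\zeta^2+r\|n_u\|\le s\Delta. \tag{45}
$$

The $v$ and $\zeta$ components of $F(w)+n$ are $-\lambda+n_v$ and $r+\zeta+n_\zeta$. Hence $\|\lambda\|\le r+\zeta+2s$, and
$$\Delta\le\|u-u^*\|+2\zeta+\|\lambda\|\le4r+2s+3\zeta .$$
By (45), $3\zeta\le3\sqrt{s\Delta}\le\Delta/2+9s/2$. Therefore

$$
\Delta\le8r+13s\le21\max\{r,s\}. \tag{46}
$$

Now let $s\le r$. Then (45) and (46) give $\zeta+\|n_u\|\le21s$. The $u$ and $\lambda$ components of $F(w)+n$ give
$$\|C^T\lambda\|\le s+\|n_u\|,\qquad\|C(u-u^*)\|\le s+\zeta .$$
It follows that

$$
\Delta\le\frac{23s}{\mu}+42s\le\frac{65s}{\mu}. \tag{47}
$$

Since $\varepsilon\le r$, relations (43), (46), and (47) prove (36) on $\mathcal W$.

If $e(w)\le\varepsilon$, the same estimates give $\|Cu-b'\|\le22\varepsilon$. Writing $u=(u_1,u_2)$, we obtain
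$$\|Bu_1-b\|\le22\varepsilon+2\mu r=24\varepsilon .$$
A product with $A$ or $A^T$ can be simulated by two products with $B$ or $B^T$, and all other data are determined by $b$, $r$, and $\mu$. By (L1), the method fails on some instance whenever $24\varepsilon\le c_1Lr/(2N)$. This holds for $c$ small enough.

(ii) Let $\psi$ be as in (L2), with Hölder constant $H/2$. Take
$$\mathcal X=\{\|x\|\le r\},\quad\theta_1=\psi+\frac\mu2\|\cdot\|^2,\quad m=1,\quad A=0,\quad\mathcal Y=\{0\},\quad\theta_2=0,\quad w^0=0 .$$
For $c$ small enough, the assumption on $N$ implies $Hr^\nu/\varepsilon\ge4$. The gradient of the quadratic term then has Hölder constant at most $\mu(2r)^{1-\nu}\le H/2$ on $\mathcal X$, so (5) holds.

Here $\mathcal W^*=\{x^*\}\times\{0\}\times R^1$, where $x^*$ minimizes $\theta_1$ over $\mathcal X$. By strong convexity, $e(w)\le s$ implies
$$\operatorname{dist}(w,\mathcal W^*)\le\min\{2r,\ s/\mu\}.$$
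Thus (36) follows from (43).

If $e(w)\le\varepsilon$, then $\theta_1(x)-\theta_1(x^*)\le2r\varepsilon$, and so
$$\psi(x)-\min_{\mathcal X}\psi\le2r\varepsilon+\frac{\mu r^2}{2}\le3r\varepsilon .$$
By (L2), the method fails on some instance whenever $6\varepsilon\le c_2Hr^\nu N^{-1/q}$. This again holds for $c$ small enough. $\square$

The condition $\omega(\varepsilon_0)\ge65\varepsilon_0$ is met by any error-bound modulus after multiplication by $65$. The problem in (i) satisfies (5) on $\Omega$ with $H=(60\,\omega(\varepsilon_0))^{1-\nu}$, which does not depend on $\varepsilon$. Hence, for $0\le\alpha<1$, the bounds (41) have the optimal order as $\varepsilon\to0$, both for gradient evaluations and for total cost. For a general modulus, the total cost in Corollary 9(i) exceeds the order of the lower bound by at most the factor $\Lambda$.

## 6. Conclusions

The LSAPAD method converges on every continuously differentiable convex problem (1) that has a primal-dual solution, without the boundedness hypothesis of [3, Theorem 8]. The distance to the limit is controlled by the problem's own error bound. For locally Hölder gradients and power-type error bounds with exponent below one, the method certifies a given KKT residual at a cost of optimal order, without knowing either exponent or any constant.

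The results have some limits. The lower bounds concern the residual, and we do not prove that the distance estimate (37) is optimal. For a general modulus, a logarithmic gap remains between our upper and lower bounds. Strong convexity of the objective is exploited only through (36), so methods designed for that case [8, 11] can have better bounds there. The absolute constants are large, and we make no claim about numerical performance.
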